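# Sharp limits to the accuracy of closed form feedback solutions for a class of nonlinear optimal control problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The alternating iteration of Sandal and Berge approximates the optimal harvest rule for a single stock by a formula with $n$ quadratures and an error of order $\delta^{n+1}$, where $\delta$ is the discount rate. We determine the best worst-case order of any formula with $n$ quadratures taken from the steady state, allowing arbitrary continuous operations between them. The problems have a nondegenerate steady state and a strictly concave rent of bounded curvature, and $\delta$ is small.

If the curvature may come arbitrarily close to zero, the order $n+1$ cannot be improved. If it is bounded away from zero, the best orders are $1,2,3,5,8,11,17,26,\ldots$, growing like $3^{n/3}$. A Newton scheme that uses each integrating factor twice attains them.

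JEL classification: C61; C63; Q20

Keywords: Feedback Rules; Closed Form Approximation; Quadratures; Lower Bounds

## 1 Introduction

A harvest rule is most useful when it comes as a formula in the data of the model. Sandal and Berge 2004 produce such formulas by an iteration in which each step costs one integration and gains one power of the discount rate. Their scheme contains the perturbation formulas of Sandal and Steinshamn 1997 and is taken up again in Sandal 2026. We ask how much accuracy the same number of integral signs could buy if it were spent in the best possible way.

We allow every formula made of $n$ scalar integrals that run from the steady state to the current stock. Each integrand may be any continuous function of the local data and the earlier integrals, and may depend on $\delta$ in any way. The error is the worst one over a class of single-stock problems, normalized around a nondegenerate steady state (assumptions A1 and A2 below). In these units we take $\delta\le 1/48$. There are two main results.

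1. With only an upper bound on the curvature of the rent, the least error is $\delta^{n+1}$ up to factors depending on $n$ (Proposition 2). The Sandal–Berge scheme then has optimal order at every step.
2. With a positive lower bound on the curvature as well, the least error is $\delta^{P_n-1+o(1)}$ as $\delta\to0$ (Proposition 3), where
$$P_0=2,\quad P_1=3,\quad P_2=4,\qquad P_{n+3}=3P_n. \tag{1}$$

The upper bound in the second result uses known ideas. These are Newton's method for differential equations, see Kalaba 1959, and the reuse of a derivative, see Traub 1964 and Shamanskii 1967. The contribution here is the lower bounds, which to our knowledge are new.

Exact solvability by quadratures is a classical subject, see Khovanskii 2014 and, for cascades of control systems, Krener 1977. The closest quantitative work we know is Heo et al. 2026. They show that $k$ commutative layers of unrestricted dimension approximate a linear system to order $2^k$, as does the expansion of Fer 1958, and they give an error lower bound for one layer. We count individual integrals and obtain the exact order for every $n$.

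The question is modeled on that of Kung and Traub 1974 for root finding. Lower bounds for initial value problems and for contractions usually limit the evaluations of the data, see Kacewicz 2017 and Jang and Ryu 2026. Here evaluations at the current stock are free. We borrow the use of hidden bumps from the literature on initial value problems, and the use of topology against continuous encodings from DeVore et al. 1989.

## 2 The Model

The problem is to maximize $\int_0^\infty e^{-\delta t}\Pi(x,u)\,dt$ subject to $\dot x=f(x)-u$. We put the optimal steady state at $x=0$ and consider $0\le x\le1$. The other side is treated by reflection. With $v=u-f(x)\in[0,3]$, let

$$S(x)\stackrel{def}{=}\Pi(x,f(x)),\qquad \mu(x)\stackrel{def}{=}\Pi_u(x,f(x)),\qquad \psi(x)\stackrel{def}{=}S(0)-S(x)+\delta\int_0^x\mu(s)\,ds,$$

$$L(x,v)\stackrel{def}{=}S(x)+\mu(x)v-\Pi(x,f(x)+v),\qquad M(x,v)\stackrel{def}{=}vL_v-L .$$

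The balance equation of Sandal and Berge for the feedback $u^*=f+v$ then reads

$$M(x,v(x))=\psi(x)-z(x),\qquad z(x)=\delta\int_0^xL_v(s,v(s))\,ds. \tag{2}$$

### 2.1 Key definitions and assumptions

Throughout, $0<\delta\le1/48$. The first two assumptions are quantitative versions of those of Sandal and Berge.

**A1** $f$ is continuous, $\Pi$ is $C^2$, $\Pi_u\ge0$ and $0<-\Pi_{uu}\le2$.

**A2** $x^2/4\le\psi(x)\le x^2$ and $M(x,v)\ge v^2/4$.

**A3** $-\Pi_{uu}\ge1/2$.

For the given $\delta$, let $\mathcal K$ be the class of problems satisfying A1 and A2. Let $\mathcal K_+$ be the subclass that also satisfies A3.

Since $M_v=vL_{vv}$, we have $v^2/4\le M\le v^2$. For $x>0$ and $|z|\le x^2/8$, the equation $M=\psi-z$ therefore has a unique root $v(x,z)$, which lies in $[x/3,3x]$. Put $F(x,z)\stackrel{def}{=}L_v(x,v(x,z))$. Then $F_z=-1/v$ and $F_{zz}=-1/(v^3L_{vv})$, so

$$0\le F\le6x,\qquad -3/x\le F_z<0,\qquad\text{and under A3}\quad |F_{zz}|\le54/x^3. \tag{3}$$

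Eq. (2) becomes $z'=\delta F(x,z)$, $z(0)=0$. Let $\|z\|=\sup|z(x)|/x^2$. The map $z\mapsto\delta\int_0^xF(s,z)\,ds$ contracts the ball $\|z\|\le1/8$ by the factor $3\delta/2$. Its fixed point $z^*$ satisfies $0\le z^*\le3\delta x^2$ and gives $u^*=f+v(x,z^*)$.

**Definition 1** *Formula with $n$ quadratures*

The local data at $x$ are $D(x)=\big(x,f(x),\psi(x),\Pi(x,f(x)+\cdot\,)\big)$, where the last entry is an element of $C^2[0,3]$. A formula with $n$ quadratures is a rule

$$y_i(x)=\int_0^xG_i\big(D(s),y_1(s),\ldots,y_{i-1}(s)\big)\,ds,\qquad i=1,\ldots,n,$$

$$\hat u(x)=G_{n+1}\big(D(x),y_1(x),\ldots,y_n(x)\big)\in f(x)+[0,3].$$

The $G_i$ are real functions, continuous on the set of arguments that occur. They may depend on $\delta$, but are the same for all problems in the class.

We measure the error by the marginal rent,

$$\operatorname{err}(\hat u)\stackrel{def}{=}\sup_x|\Pi_u(x,\hat u(x))-\Pi_u(x,u^*(x))|.$$

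This is at most $2\sup|\hat u-u^*|$, and under A3 it is at least $\frac12\sup|\hat u-u^*|$. Let $E_n(\delta)$ be the infimum, over all formulas with $n$ quadratures, of the worst error on $\mathcal K$. Define $E_n^+(\delta)$ in the same way for $\mathcal K_+$.

### 2.2 Two iteration schemes

The Sandal–Berge scheme with seed $u_0=f$ is

$$z_0=0,\qquad z_{n+1}=\delta\int_0^xF(s,z_n)\,ds,\qquad u_{n+1}=f+v(x,z_n). \tag{4}$$

Thus $u_{n+1}$ has $n$ quadratures, since $\psi$ is counted as data.

**Proposition 1** *Attainable accuracy*

$$E_n(\delta)\le6(3\delta/2)^{n+1},\qquad E_n^+(\delta)\le(13\delta)^{P_n-1}.$$

*The first bound is achieved by Eq. (4).*

Proof: By Eq. (3), the rule $f+v(x,z)$ has error at most $3\sup|z-z^*|/x$. The first bound follows from $\|z_n-z^*\|\le3\delta(3\delta/2)^n$.

For the second bound we first remove the singularity at $x=0$. Let $\omega(x)\in[0,1]$ be continuous, zero near $0$ and equal to $1$ for $x\ge\rho$. Let $\bar z$ solve $z'=\delta\omega F$, $z(0)=0$. Both $\bar z$ and $z^*$ lie in $[0,3\delta x^2]$, and their distance does not increase for $x\ge\rho$ because $F_z<0$. Replacing $z^*$ by $\bar z$ therefore costs an error of at most $9\delta\rho$.

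Write $n=3k+l$ with $0\le l\le2$. Take $l$ steps of Eq. (4) with $\omega F$ in place of $F$, followed by $k$ rounds of three quadratures each. A round that starts from $\hat z$ computes

$$J(x)=\int_0^x\kappa\,ds,\qquad \kappa=-\delta\omega F_z(x,\hat z)\ge0,$$

and then applies twice, starting from $z=\hat z$, the update

$$z_{\rm new}=e^{-J}\int_0^xe^{J}\{\delta\omega F(s,z)+\kappa z\}\,ds. \tag{5}$$

Put $r=54\delta\|z-\bar z\|$. Initially $r\le(13\delta)^2$, and a step of Eq. (4) multiplies $r$ by at most $3\delta/2$. For Eq. (5), the difference $e=z_{\rm new}-\bar z$ satisfies

$$e'+\kappa e=\delta\omega\{F(x,z)-F(x,\bar z)-F_z(x,\hat z)(z-\bar z)\}.$$

By Eq. (3), the right side is at most $54\delta x(\|\hat z-\bar z\|+\|z-\bar z\|)\|z-\bar z\|$ in absolute value. Since $\kappa\ge0$, we get $r_{\rm new}\le\frac12(\hat r+r)r$. A round thus takes $\hat r$ to at most $\hat r^3$.

As $r$ never increases, all iterates satisfy $\|z\|\le6\delta\le1/8$, so Eq. (3) applies throughout. At the end $r\le(13\delta)^{P_n}$, and the error is at most $\frac{13}{18}(13\delta)^{P_n-1}+9\delta\rho$. It remains to take $\rho$ small. □

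### 2.3 Problems that a formula cannot tell apart

From now on a formula with $n$ quadratures is fixed. An *input* is a smooth function $\phi(x,\zeta)$ with compact support in $(\frac12,1)\times(-1,1)$. It is *weak* if $|\phi|\le1$, $|\phi_\zeta|\le1$ and $\phi_{\zeta\zeta}\le1$. It is *strong* if all its derivatives of order $0$, $1$ and $2$ are bounded by $1$ in absolute value.

Put $\varepsilon=\theta\delta$, where $\theta$ is a sufficiently small absolute constant, and consider

$$\zeta'=\varepsilon\phi(x,\zeta),\qquad\zeta(\tfrac12)=0. \tag{6}$$

**Lemma 1** *Test problems*

*Each weak input defines a $C^\infty$ problem in $\mathcal K$, which lies in $\mathcal K_+$ if the input is strong. Its local data $D(x)$ depend only on $x$ and $\phi(x,\cdot)$. They are continuous in $(x,\phi)$ when $\phi$ ranges over inputs in a finite-dimensional space. If two inputs give the same $y_1(1),\ldots,y_n(1)$, and their values of $\zeta(1)$ differ by $\Delta$, then the error is at least $\Delta/1200$ for one of them.*

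Proof: Fix any smooth $f$ and take $\Pi=6\delta x-x^2/2+6v-L(x,v)$, so that $\psi=x^2/2$. The choice $L=v^2/2$ gives $F^0=\sqrt{x^2-2z}$, with solution $z^0\in[0,\delta x^2/2]$.

For $|\zeta|\le1$, let $\Phi(x,\zeta)$ solve $z'=\delta F^0$ on $[\frac12,1]$ with initial value $z^0(\frac12)+\zeta/100$. Then $|\Phi|<x^2/8$ and $1/200\le\Phi_\zeta\le1/100$. Each derivative of $\Phi$ is bounded independently of $\delta$. Define

$$F(x,\Phi(x,\zeta))=F^0(x,\Phi(x,\zeta))+\theta\,\Phi_\zeta(x,\zeta)\,\phi(x,\zeta),$$

and put $F=F^0$ at all other points with $z<x^2/2$. Then

$$F-F^0=O(\theta),\qquad F_z-F^0_z=O(\theta),\qquad F_{zz}-F^0_{zz}=\theta\phi_{\zeta\zeta}/\Phi_\zeta+O(\theta).$$

In particular $F_z$ and $F_{zz}$ are negative, so $v=-1/F_z$ can replace $z$ as a coordinate. Set $L=vF-(x^2/2-z)$. This equals $v^2/2$ outside a compact subset of $(\frac12,1)\times(0,3)$. Differentiation gives

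$$L_v=F,\qquad M=x^2/2-z,\qquad L_{vv}=F_z^3/F_{zz}.$$

Hence $M/v^2=\frac12+O(\theta)$ and $0<L_{vv}\le1+O(\theta)$, with $L_{vv}=1+O(\theta)$ for strong inputs. Also $\Pi_u=6-L_v\ge0$. This verifies the assumptions. The statements on $D(x)$ follow from the construction.

For $x\ge\frac12$ the solution is $z^*=\Phi(x,\zeta(x))$, with $\zeta$ given by Eq. (6). The true marginal rent at $x=1$ is $6-\sqrt{1-2\Phi(1,\zeta(1))}$, and its derivative in $\zeta(1)$ is at least $1/600$. The formula gives the same marginal rent at $x=1$ for both inputs. □

A *continuum* is a nonempty compact connected subset of a finite-dimensional space. We use Lebesgue's covering theorem, see Hurewicz and Wallman 1941. It states that if a finite open cover of $[-1,1]^{k+1}$ has no point in more than $k+1$ of its sets, then one of the sets meets two opposite faces.

**Lemma 2** *Level sets cross*

1. *A continuous map $[-1,1]^{k+1}\to\mathbb R^k$ is constant on some continuum that meets two opposite faces.*
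2. *Let $C,C'$ be continua, with $a,b\in C$ and $a',b'\in C'$. A continuous real function on $C\times C'$ is constant on some continuum whose first projection contains $a$ and $b$, or whose second projection contains $a'$ and $b'$.*

Proof: Cover $\mathbb R^k$ by open sets of diameter less than $\eta$, with no point in more than $k+1$ of them. Apply the covering theorem to the components of their preimages. This gives a path between opposite faces on which the map varies by less than $\eta$. A Hausdorff limit of such paths as $\eta\to0$ proves item 1.

For item 2, extend the function continuously to the ambient space. Join $a$ to $b$ and $a'$ to $b'$ by paths in the $\eta$-neighborhoods of $C$ and $C'$. Apply item 1 to the product of the two paths and again take a limit. □

**Definition 2** *Positions and families*

Fix one of the two types of input. A *position* $\pi$ consists of an interval $I\subset[\frac12,1]$ and an input supported to the left of $I$, called the history. The length of $\pi$ is the length of $I$. A *$j$-family* at $\pi$ is a continuum of inputs supported inside $I$ which, when added to the history, all give the same values of $y_1,\ldots,y_j$ at the right end of $I$.

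Inputs on intervals with disjoint interiors add up to an input of the same type. We identify such sums with tuples.

**Lemma 3** *Splicing*

*Let $j<n$, and let $I_1,\ldots,I_k$ be consecutive subintervals of the interval of a position $\pi$. Let $C_1$ be a $j$-family on $I_1$ and mark a member $a_1$. Let $C_2$ be a $j$-family on $I_2$ with $a_1$ added to the history, mark a member $a_2$, and so on.*

1. *The product $C_1\times\cdots\times C_k$ is a $j$-family at $\pi$. On it, the final value of $y_{j+1}$ has the form $\sum_i\chi_i(s_i)$, where $s_i\in C_i$ and each $\chi_i$ is continuous.*
2. *Let $\phi_s$ be inputs on $I_2$ that depend affinely on $s\in[-1,1]^{j+2}$. There are an index $i$ and a continuum $\Gamma$ meeting both faces $s_i=\pm1$ such that $\{a+\phi_s:s\in\Gamma\}$ is a $(j+1)$-family at $\pi$ for every $a\in C_1$.*

Proof: The increments of $y_1,\ldots,y_{j+1}$ over an interval depend only on the input there and on the initial values of $y_1,\ldots,y_j$. Item 1 follows by induction on $k$. In item 2, these $j+1$ increments over $I_2$ are continuous functions of $s$ that do not depend on $a$, so Lemma 2 applies. □

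In item 2 we may choose $a$ after seeing $i$. This lets us steer the true solution into a perturbation that the formula has missed.

We fix a smooth function $h$ with compact support in $(-1,1)$, with $0\le h\le1$ and $h=1$ on $[-\frac12,\frac12]$.

### 2.4 Optimality of the alternating scheme

**Proposition 2** *The order on $\mathcal K$*

*For every $n$ there is $c_n>0$ such that, for all $0<\delta\le1/48$,*

$$c_n\delta^{n+1}\le E_n(\delta)\le6(3\delta/2)^{n+1}.$$

Proof: Use weak inputs, and divide $[\frac12,1]$ into equal intervals $I_0,\ldots,I_n$. On each of them take a smooth bump $\beta(x)\in[0,1]$ whose integral is at least half the length of the interval. Below, $c$ and $\eta$ are small positive constants depending only on $n$.

We construct a $j$-family on $I_0\cup\cdots\cup I_j$ whose final values of $\zeta$ cover an interval of length $\Delta=(c\varepsilon)^{j+1}$. For $j=0$ take the inputs $\eta s\beta(x)h(\zeta)$ with $|s|\le1$.

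Suppose the family is given for some $j<n$. Let $\zeta_0$ be the center of the covered interval. Divide that interval into $j+2$ equal parts, with centers $\zeta_1,\ldots,\zeta_{j+2}$ and half-length $\rho$. On $I_{j+1}$ put

$$\phi_s=\eta\beta(x)h(\zeta)\Big[-\sqrt{\Delta^2+(\zeta-\zeta_0)^2}+\eta\Delta\sum_{i=1}^{j+2}s_i\,h\Big(\frac{\zeta-\zeta_i}{\rho}\Big)\Big].$$

The first term in the bracket is concave, with second derivative at most $-1/(3\Delta)$ on the support of the second term. For small $\eta$ the bracket is therefore concave, and its value and slope are bounded by absolute constants for $|\zeta|\le1$. So $\phi_s$ is a weak input.

Take $i$ and $\Gamma$ from Lemma 3, and choose a member of the old family that ends at $\zeta_i$. On the covered interval $|\phi_s|\le3\eta\Delta$, so the solution stays within $\rho/2$ of $\zeta_i$. There only $s_i$ matters, and $\partial\phi_s/\partial s_i=\eta^2\Delta\beta$. By the variational equation, the derivative of the final $\zeta$ in $s_i$ is at least $e^{-\varepsilon}\varepsilon\eta^2\Delta\int\beta$. The new family thus covers an interval of length $c\varepsilon\Delta$.

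At $j=n$, Lemma 1 gives the lower bound. The upper bound is in Proposition 1. □

### 2.5 The effect of one quadrature

From here on all inputs are strong. We now follow both the solution of Eq. (6) and its sensitivity to the initial value. Put $t=\varepsilon\zeta$ and $g(x,t)=\varepsilon^2\phi(x,t/\varepsilon)$, and let $w=(t,m)$ solve

$$t'=g(x,t),\qquad m'=g_t(x,t)\,m,\qquad w(\tfrac12)=(0,1).$$

Here $|g|\le\varepsilon^2$, $|g_t|\le\varepsilon$ and $|g_{tt}|\le1$. In particular $|t|\le\varepsilon^2/2$ and $|m-1|\le\varepsilon$.

**Definition 3** *The unresolved set*

$B_j(\pi)$ is the closed convex hull of the vectors $w(b)-w(a)$, where $a$ and $b$ belong to a common $j$-family at $\pi$ and $w$ is taken at the right end of the interval.

This set is symmetric and lies in $[-\varepsilon^2,\varepsilon^2]\times[-2\varepsilon,2\varepsilon]$. We say that $\pi'$ *follows* $\pi$ if its interval lies in that of $\pi$ and the two histories agree to the left of the latter interval. In that case

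$$B_j(\pi')\subset B_j(\pi), \tag{7}$$

since a zero input changes neither $w$ nor the equality of $y_1,\ldots,y_j$.

For a compact symmetric convex set $B$ in the plane, define

$$X=\max\{t:(t,0)\in B\},\quad H=\max\{m:(0,m)\in B\},\quad Y=\max_{p,q\in B}\det(p,q),\quad Z=YH.$$

All four increase with $B$. Let $\tau$ and $\sigma$ be the largest first and second coordinates in $B$. For a linear form $\lambda$ write $|\lambda|_B=\max_B|\lambda|$. If $Y>0$, then

$$X\le\tau,\qquad\sigma X\le Y,\qquad\tau H\le Y\le2\tau H. \tag{8}$$

The last inequality holds because $(p_1q-q_1p)/(2\tau)=(0,\det(p,q)/(2\tau))$ lies in $B$. The others are immediate.

**Lemma 4** *One more quadrature*

*There are absolute constants $A$ and $K$, with $K$ an even integer, for which the following holds. Let $j<n$, let $\pi$ have length $\ell$, and let $\Lambda\ge\max(n+2,1/\ell)$. Put $B=B_j(\pi)$ and $B'=B_{j+1}(\pi)$. Suppose that*

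$$Y(B_j(\pi'))\ge Y(B)/\Lambda>0\quad\text{for all }\pi'\text{ of length }\ell/K\text{ that follow }\pi. \tag{9}$$

*Then, with primes on $X,Y,Z$ referring to $B'$,*

$$X'\ge\Lambda^{-A}Y,\qquad Y'\ge\Lambda^{-A}\min(X^2,Z),\qquad Z'\ge\Lambda^{-A}\min(X^3,Y^2). \tag{10}$$

Proof: We take $K=2N$, with the absolute constant $N$ from Appendix A, and assume $\theta\le1/(100K)$. Write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$ with an absolute exponent. Since $\Lambda\ge2$, this absorbs absolute constants. Divide the interval of $\pi$ into $K$ equal blocks.

By Eqs. (7) and (9) and Cramer's rule, $B_j(\pi')\supset B/(2\Lambda)$ for each $\pi'$ in Eq. (9). So on any block, after any inputs on the earlier blocks, and for any linear form $\lambda$, there is a $j$-family with members $a,b$ such that

$$|\lambda(w(b)-w(a))|\ge|\lambda|_B/(3\Lambda). \tag{11}$$

*Step 1: hidden bumps.* We show that

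$$(\tau^2,0)\ \text{ and }\ (0,\tau)\ \text{ lie in }\Lambda^{O(1)}B'. \tag{12}$$

By Eq. (11), the final values of $t$ in some $j$-family on the first block cover an interval of length $\tau/(3\Lambda)$. Divide it into $j+2$ equal parts with centers $t_i$ and half-length $\rho$. Then $\rho\gtrsim\tau$ and $\rho\le\varepsilon^2$. On the second block use

$$g_s=\beta(x)\rho^2\sum_is_i\,\tilde h\Big(\frac{t-t_i}{\rho}\Big),$$

where $\tilde h(r)$ is either $h(r)$ or $rh(r)$. The bump $\beta\ge0$ has $C^2$ norm below a small absolute constant and integral of order $(\ell/K)^3\gtrsim1$. These inputs are strong.

Take $i$ and $\Gamma$ from Lemma 3, and enter the second block at $t=t_i$. For $\tilde h=h$, the value of $t$ moves by $s_i\rho^2\int\beta$ and $m$ is unchanged. For $\tilde h=rh$, the value of $t$ is unchanged and $m$ is multiplied by $\exp(s_i\rho\int\beta)$. Comparing $s_i=1$ with $s_i=-1$ gives Eq. (12).

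*Step 2: composition of blocks.* Choose $j$-families $C_1,\ldots,C_K$ on the blocks, with marked members $a_i$ as in Lemma 3. Let $w^i=(t^i,m^i)$ be the state after $a_1,\ldots,a_i$. Put

$$V_i(s_i)=\frac{w(a_1,\ldots,a_{i-1},s_i)-w^i}{m^i},\qquad d^i=\frac{w(s_1,\ldots,s_i)-w^i}{m^i}.$$

Both vectors lie in $2B$, and $V_i(a_i)=0$. Define a product of plane vectors by

$$p*q\stackrel{def}{=}q+(1+q_2)\,p .$$

It is associative, with neutral element $0$.

Let $\gamma$ be the flow map in $t$ across block $i$ under the input $s_i$. The block maps $(t,m)$ to $(\gamma(t),\gamma'(t)m)$. We have $\gamma''=O(1)$ and $\gamma'(t^{i-1})m^{i-1}=m^i(1+V_{i,2})$. The first coordinate of $d^{i-1}$ is at most $2\tau$ in absolute value, so Taylor's formula gives

$$d^i=d^{i-1}*V_i(s_i)+(O(\tau^2),O(\tau)).$$

By Eq. (12), $d^K$ differs from $V\stackrel{def}{=}V_1*\cdots*V_K$ by an element of $\Lambda^{O(1)}B'$.

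Call a continuum in $\prod C_i$ *level* if $\sum\chi_i$ is constant on it. By Lemma 3 it is a $(j+1)$-family. Hence

$$V(s)-V(s')\in\Lambda^{O(1)}B'\quad\text{whenever }s,s'\text{ lie in one level continuum.} \tag{13}$$

We now choose the families in pairs. Fix $r\in B$ with $|\det(r,\cdot)|_B=Y$. On an odd block apply Eq. (11) with $\lambda=\det(r,\cdot)$ and mark the member $a$. This gives a value $p$ of $V_i$ with $|\det(r,p)|\gtrsim Y$. On the next block do the same with $\lambda=\det(p,\cdot)$. This gives a value $q$ with $|\det(p,q)|\gtrsim Y$.

Replace each pair of families by the continuum

$$(C_{2i-1}\times\{a_{2i}\})\cup(\{a_{2i-1}\}\times C_{2i}),$$

with marked member $(a_{2i-1},a_{2i})$, and renumber. We now have $N$ continua $C_i$ for which Eq. (13) holds, with

$$V_i(a_i)=0,\qquad V_i(C_i)\subset2B,\qquad Y_i\stackrel{def}{=}\max_{s,s'\in C_i}\det(V_i(s),V_i(s'))\gtrsim Y. \tag{14}$$

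Since $|V_{i,2}|\le4\varepsilon$, we can also write

$$V(s)=\sum_ic_i(s)V_i(s_i),\qquad\tfrac12\le c_i(s)\le2. \tag{15}$$

*Step 3: the blocks do not commute.* We show that $X'\gtrsim Y$. By the separation theorem it suffices to prove $|\lambda|_{B'}\gtrsim Y$ for all forms $\lambda(t,m)=t+\alpha m$, uniformly in $\alpha$. For these forms $\det(p,q)=\lambda(p)q_2-p_2\lambda(q)$, so $Y\le|\lambda|_B$.

Eq. (14) and Cramer's rule give points $b_i\in C_i$ with $|\lambda V_i(b_i)|\gtrsim|\lambda|_B$. They also give, for every vector $q$,

$$|\lambda(q)|\lesssim\frac{|\lambda|_B}{Y}\max_{s_2}|\det(V_2(s_2),q)|. \tag{16}$$

Apply Lemma 2 to $\chi_1+\chi_3$ on $C_1\times C_3$. We obtain a continuum on which this function is constant, and two points of it between which either $s_1$ changes from $a_1$ to $b_1$, or $s_3$ changes from $a_3$ to $b_3$. Let $\Delta$ denote differences between these two points.

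Put $s_i=a_i$ for $i>3$. For every fixed $s_2$ we then have a level continuum. With $U=(1+V_{3,2})\lambda V_1$, the definition of the product gives

$$\lambda V=\lambda V_3+(1+V_{3,2})\lambda V_2+(1+V_{2,2})U,$$

and therefore

$$\Delta\lambda V=(1+V_{2,2})(\Delta\lambda V_3+\Delta U)+\det(V_2,\Delta V_3).$$

By Eq. (13), the left side is $\lesssim|\lambda|_{B'}$ in absolute value. Taking $s_2=a_2$ gives $|\Delta\lambda V_3+\Delta U|\lesssim|\lambda|_{B'}$. It follows that $|\det(V_2(s_2),\Delta V_3)|\lesssim|\lambda|_{B'}$ for every $s_2$. Now Eq. (16) and $Y\le|\lambda|_B$ give

$$|\Delta\lambda V_3|+|\Delta U|\lesssim|\lambda|_B\,|\lambda|_{B'}/Y.$$

By the choice of the two points, one of the terms on the left is $\gtrsim|\lambda|_B$. Thus $|\lambda|_{B'}\gtrsim Y$.

*Step 4: one number cannot resolve two directions.* There is $q\in B'$ with

$$|\det(\cdot,q)|_B\gtrsim Y. \tag{17}$$

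This is derived from Eqs. (13)–(15) in Appendix A.

*Step 5: conclusion.* Steps 1 and 3 give $H'\gtrsim\tau$ and $X'\gtrsim Y$. The left side of Eq. (17) is at most $\sigma|q_1|+\tau|q_2|$. By Eq. (8), one of two cases holds.

(i) $|q_1|\gtrsim X$. Then $Y'\ge H'|q_1|\gtrsim\tau X\ge X^2$, and $Z'=Y'H'\gtrsim X^3$.

(ii) $|q_2|\gtrsim H$. Then $Y'\ge X'|q_2|\gtrsim YH=Z$, and $Z'\gtrsim YH\tau\ge Y^2/2$.

This proves Eq. (10). □

### 2.6 The optimal order

**Proposition 3** *The order on $\mathcal K_+$*

*There is an absolute constant $C$ such that, for all $n\ge0$, all integers $T\ge3$ and all $0<\delta\le1/48$,*

$$\delta^{-1}\Big(\delta\,e^{-C(n+1)T^2}\Big)^{P_n(1+C/T)^n}\le E_n^+(\delta)\le(13\delta)^{P_n-1}. \tag{18}$$

*Consequently, for fixed $n$,*

$$\lim_{\delta\to0}\frac{\log E_n^+(\delta)}{\log\delta}=P_n-1, \tag{19}$$

*and for fixed $\delta\le1/48$, as $n\to\infty$,*

$$\log\log\frac1{E_n^+(\delta)}=\frac n3\log3+O(\log n). \tag{20}$$

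Proof: The upper bound is in Proposition 1. For the lower bound put

$$\ell_j=\tfrac12K^{-T(n-j)},\qquad\xi_0=c\,\varepsilon\,\ell_0^{\,T},\qquad\xi_j=\xi_0^{(1+A/T)^j},$$

where $c$ is a small absolute constant. We claim that for $0\le j\le n$, at every position of length $\ell_j$, the set $B_j$ satisfies

$$X\ge\xi_j^{P_j},\qquad Y\ge\xi_j^{P_{j+1}},\qquad Z\ge\xi_j^{P_{j+2}}. \tag{21}$$

By Eq. (7), the same then holds at all longer positions.

For $j=0$, let $\zeta_0$ be the value of $\zeta$ at the left end of the interval. Use the inputs $s\beta(x)h(\zeta)$ and $s\beta(x)h(\zeta)(\zeta-\zeta_0)$ with $|s|\le1$, where $\beta$ has small $C^2$ norm and integral of order $\ell_0^3$. They give $X\ge c\varepsilon^2\ell_0^3\ge\xi_0^2$ and $H\ge c\varepsilon\ell_0^3\ge\xi_0$. Since $Y\ge XH$, Eq. (21) follows.

Assume the claim for some $j<n$, and put $\Lambda=\xi_j^{-P_{j+1}/T}$. Then $\Lambda\ge1/\ell_0\ge n+2$. Start from any position of length $\ell_{j+1}$. As long as Eq. (9) fails, pass to a following position that is $K$ times shorter and has $Y(B_j)$ more than $\Lambda$ times smaller.

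This cannot happen $T$ times. Since $Y\le1$ at the start, we would reach a position of length $\ell_j$ with $Y<\Lambda^{-T}=\xi_j^{P_{j+1}}$, contrary to Eq. (21). So we arrive at a position longer than $\ell_j$ where Lemma 4 applies.

Eq. (1) gives $2P_i\le P_{i+2}$ and $3P_i=P_{i+3}$ for all $i$. Therefore Eqs. (10) and (21) yield

$$X'\ge\Lambda^{-A}\xi_j^{P_{j+1}},\qquad Y'\ge\Lambda^{-A}\xi_j^{P_{j+2}},\qquad Z'\ge\Lambda^{-A}\xi_j^{P_{j+3}}.$$

By Eq. (7), these bounds also hold at the starting position. Since $\Lambda^{-A}=\xi_j^{AP_{j+1}/T}$ and the $P_i$ increase, they prove the claim for $j+1$.

At $j=n$ the interval is $[\frac12,1]$. The bound on $X$ gives two inputs with equal $y_1(1),\ldots,y_n(1)$ whose values of $t(1)=\varepsilon\zeta(1)$ differ by at least $\frac12\xi_n^{P_n}$. By Lemma 1, the error for one of them is at least $\xi_n^{P_n}/(2400\,\theta\delta)$. This proves Eq. (18).

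For Eq. (19), let $\delta\to0$ and then $T\to\infty$. For Eq. (20), take $T=n+3$. Then $(1+C/T)^n\le e^C$, and $\log(1/E_n^+)$ lies between constant multiples of $P_n$ and $n^3P_n$. Finally, $P_n$ is comparable to $3^{n/3}$. □

## 3 An example from fisheries management

The bluefin tuna model treated by Sandal and Berge has $\Pi=\gamma(x)u-\Gamma(x)u^2-\alpha(x)$. Here $L=M=\Gamma v^2$ and $F=2\sqrt{\Gamma(\psi-z)}$. One round of Eq. (5) gives the formula

$$J=\delta\int_0^x\omega\sqrt{\Gamma/\psi}\,ds,\qquad z_a=2\delta e^{-J}\int_0^x\omega e^J\sqrt{\Gamma\psi}\,ds,$$

$$z_b=\delta e^{-J}\int_0^x\omega e^J\Big\{2\sqrt{\Gamma(\psi-z_a)}+z_a\sqrt{\Gamma/\psi}\Big\}ds,\qquad\hat u=f+\sqrt{(\psi-z_b)/\Gamma}.$$

If the normalized model satisfies A1–A3 and the cutoff $\omega$ is narrow enough, the error is at most $(13\delta)^5$.

The iterate $u_4$ also has three quadratures, but its order is only four. To see this, take $\Gamma=\frac12$ and $\psi=x^2/2$. Then $u_n=f+\nu_nx$, with $\nu_0=0$ and $\nu_{n+1}^2=1-\delta\nu_n$. The limit $\nu$ satisfies

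$$\nu_{n+1}-\nu=-\delta\,\frac{\nu_n-\nu}{\nu_{n+1}+\nu}.$$

The error of $u_{n+1}$ is therefore asymptotic to $(\delta/2)^{n+1}$ as $\delta\to0$.

## 4 Summary and discussion

The worst-case orders in the discount rate are as follows.

| Quadratures | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| Sandal–Berge scheme, best possible on $\mathcal K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
| Best possible on $\mathcal K_+$ | 1 | 2 | 3 | 5 | 8 | 11 | 17 | 26 | 35 | 53 |

Sandal and Berge stop at $u_3$ in both of their examples. The iterates $u_1,u_2,u_3$ are exactly those whose order is optimal on both classes. Beyond them a higher order requires more than A1 and A2, and under A3 the rounds of Eq. (5) achieve all that is possible. By Eq. (20), at a fixed $\delta\le1/48$ an error $\eta$ on $\mathcal K_+$ costs $(3+o(1))\log_3\log(1/\eta)$ quadratures as $\eta\to0$.

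The lower bounds concern formulas in the sense of Definition 1 that serve a whole class. The test problems depend on the formula and on $\delta$. They are smooth, but their third derivatives are not uniformly bounded. We therefore make no claim of optimality for classes with bounds on higher derivatives, or for a single parametric model such as that of Section 3. We also leave open whether the factor $\delta^{o(1)}$ in the lower bound on $\mathcal K_+$ can be replaced by a constant depending on $n$.

## References

[1] DeVore, R. A., Howard, R. and Micchelli, C., 1989. Optimal nonlinear approximation, Manuscripta Mathematica, 63, 469–478.

[2] Fer, F., 1958. Résolution de l'équation matricielle $dU/dt=pU$ par produit infini d'exponentielles matricielles, Bulletin de la Classe des Sciences, Académie Royale de Belgique, 44, 818–829.

[3] Heo, G., Ngotiaoco, T., Irie, K., Gershman, S. J. and Sabatini, B. L., 2026. Why depth matters in parallelizable sequence models: A Lie algebraic view, arXiv:2603.05573.

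[4] Hurewicz, W. and Wallman, H., 1941. Dimension Theory. Princeton University Press.

[5] Jang, U. and Ryu, E. K., 2026. Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.

[6] Kacewicz, B., 2017. Asymptotically tight worst case complexity bounds for initial-value problems with nonadaptive information, arXiv:1709.09951.

[7] Kalaba, R., 1959. On nonlinear differential equations, the maximum operation, and monotone convergence, Journal of Mathematics and Mechanics, 8, 519–574.

[8] Khovanskii, A., 2014. Topological Galois Theory. Springer.

[9] Krener, A. J., 1977. A decomposition theory for differentiable systems, SIAM Journal on Control and Optimization, 15, 813–829.

[10] Kung, H. T. and Traub, J. F., 1974. Optimal order of one-point and multipoint iteration, Journal of the ACM, 21, 643–651.

[11] Nadler, S. B., 1978. Hyperspaces of Sets. Marcel Dekker.

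[12] Sandal, L. K., 2026. Dynamic and potential rents: A feedback policy approach, Discussion Paper 2026/7, Norwegian School of Economics.

[13] Sandal, L. K. and Berge, G., 2004. A method for numerical and analytical solutions to a class of nonlinear optimal control problems, Discussion Paper 2004/2, Norwegian School of Economics and Business Administration.

[14] Sandal, L. K. and Steinshamn, S. I., 1997. A feedback model for optimal management of renewable natural capital stocks, Canadian Journal of Fisheries and Aquatic Sciences, 54, 2475–2482.

[15] Shamanskii, V. E., 1967. A modification of Newton's method, Ukrainian Mathematical Journal, 19, 118–122.

[16] Traub, J. F., 1964. Iterative Methods for the Solution of Equations. Prentice-Hall.

## A Details of Eq. (17)

We use the existence of order arcs, see Nadler 1978. For a point $a$ of a continuum $C$, there is an increasing family of subcontinua from $\{a\}$ to $C$ that is continuous in the Hausdorff metric.

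Along such a family starting at $a_i$, the quantity $Y_i$ in Eq. (14) grows continuously from zero. We may therefore shrink each $C_i$, keeping $a_i$, so that all the $Y_i$ equal their former minimum $Y_0\gtrsim Y$.

Take as basis of the plane two values of $V_1$ with determinant $Y_0$. In the new coordinates all $Y_i$ equal $1$, and $V_1(C_1)\subset[-1,1]^2$. We will find a level continuum on which $V$ changes by a vector $\Delta V$ of Euclidean length at least $1/10$.

This suffices. In the original coordinates, one of the two basis vectors $p\in2B$ then has $|\det(p,\Delta V)|\ge Y_0/20$, and Eq. (13) gives Eq. (17). Variables not mentioned below are kept at their marked values.

(i) Suppose some $|V_i|$ has maximum $R>20$, attained at $b_i$. Then $i\ne1$. Choose orthonormal forms $\lambda,\lambda'$ with $\lambda V_i(b_i)=R$. Since $Y_i=1$, we have $|\lambda'V_i|\le1/20$ on $C_i$. As $V_1(C_1)$ contains both basis vectors, there is $b_1$ with $|\lambda'V_1(b_1)|\ge1/\sqrt2$.

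Apply Lemma 2 to $\chi_1+\chi_i$. If $s_1$ changes from $a_1$ to $b_1$, Eq. (15) gives

$$|\lambda'\Delta V|\ge\frac1{2\sqrt2}-\frac4{20}>\frac1{10}.$$

If instead $s_i$ changes from $a_i$ to $b_i$, it gives $|\lambda\Delta V|\ge10-4\sqrt2>1$.

(ii) Suppose $|V_i|\le20$ for all $i$. Each $V_i$ has values $p_i,q_i$ with determinant $1$. Put $k=10^4$. We fix $N$ so large that, by the pigeonhole principle, there must be $2k$ indices with $|p_i-p|\le10^{-6}$ and $|q_i-q|\le10^{-6}$, where $(p,q)$ is one of these pairs. The forms $\lambda=\det(\cdot,q)$ and $\lambda'=\det(p,\cdot)$ have norm at most $20$.

Split these indices into two groups of $k$. In the product of the first group, form a continuum $C$ by moving one variable at a time. For each index $i$ of the group, $s_i$ ranges over all of $C_i$, the earlier variables rest at fixed points where $V_l=p_l$, and the later ones rest at $a_l$. Consecutive pieces meet, so their union $C$ is connected. It joins the point where all $V_l=0$ to a point where all $V_l=p_l$.

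Consider the contribution of this group to the sum in Eq. (15). Its $\lambda'$-value is at most $2(400+20k\cdot10^{-6})<801$ in absolute value throughout $C$. Its $\lambda$-value is zero at the first end point and exceeds $4999$ at the second. These bounds hold whatever the other variables are.

Build $C'$ from the second group in the same way, with $q_l$ in place of $p_l$. It satisfies the same bounds with $\lambda$ and $\lambda'$ exchanged. Lemma 2, applied to $\sum\chi_i$ on $C\times C'$, gives a level continuum on which $\lambda V$ or $\lambda'V$ changes by more than $4999-1602$. Hence $|\Delta V|>1$. □
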